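# Exact Square Completions of the Generalized Linear Complementarity Problem over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

***Abstract*—A generalized linear complementarity problem (GLCP) with $n<m$ unknowns over a polyhedral cone $K\subset R^m$ is overdetermined. Suppose that it has at most one solution for every choice of its constant terms. We ask whether artificial unknowns, with coefficients independent of those terms, can make it square without creating new solutions. For $2\le n<m$, this is possible for all such problems if and only if $K$ is simplicial and either $n=2$ or $K$ has at most three facets. Every cone with four or more facets carries examples with $n=m-1$, arbitrarily close to a monotone problem, in which false solutions remain even when the artificial unknowns are discarded. For $n=1$, the answer is positive on simplicial cones and negative on a hexagonal cone in $R^3$.**

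***Index Terms*—GLCP, polyhedral cone, exact completion, coherent orientation, matrix interpolation.**

## I. INTRODUCTION

Let $M,N\in R^{m\times n}$ and $p,q\in R^m$. Let $K\subset R^m$ be a polyhedral cone, with dual cone $K^0=\{v\mid u^Tv\ge0\ \forall u\in K\}$. The GLCP asks for $x\in R^n$ with

$$Mx+p\in K,\quad Nx+q\in K^0,\quad (Mx+p)^T(Nx+q)=0. \tag{1.1}$$

Its solution set is written $X^*$. We call $(M,N)$ a *uniqueness pair* if $X^*$ has at most one point for all $p,q$, and *monotone* if $(Mx)^TNx\ge0$ for all $x$.

Algorithms and error bounds for (1.1) are studied in [1, 2, 3]. When $n<m$, the problem is unsolvable for almost all $(p,q)$. Liu, Tang and Ren [1] replace it by an affine variational inequality, which amounts to inserting artificial unknowns into $Nx+q$. This step can create false solutions (Remark 2.1). It is therefore natural to ask whether a better choice of artificial unknowns is always available.

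Square problems are well understood. For $M=I$, unique solvability for all data means that $N$ is a P-matrix when $K=R^m_+$ [4], and is characterized by Robinson's coherent orientation condition for general $K$ [5]. Various square formulations over the orthant are known to be equivalent [6, 7]. For rectangular pairs, the extension theorems of Phillips [8] and Minty [9] settle the monotone case (Remark 2.2). On the orthant, our question asks for a P-matrix $P$ with $PM=N$. Johnson and Smith [10] solved this for one column, and Pinkus [11] considered the question for several columns. We know of no published answer for nonmonotone pairs over general polyhedral cones.

Section 2 translates the question into one about subspaces. Section 3 gives the existence theorem and counterexamples on every remaining cone. Together they answer the question for every $K$ and every $2\le n<m$ (Corollary 3.1). We then show that the one-column theorem of [10] does not extend to all polyhedral cones. Section 4 states what remains open.

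We use the following notation. Faces are nonempty, and the smallest face of $K$ is its lineality space $\operatorname{lin}K$. For a face $F$, let $\Pi_F$ be the orthogonal projector onto $\operatorname{span}F$. The conjugate face $F^\triangle=K^0\cap F^\perp$ spans $F^\perp$. For $z=(u,v)$ and $z'=(u',v')$ in $R^{2m}$, put

$$Q(z)=u^Tv,\qquad [z,z']=u^Tv'+v^Tu'.$$

A *change of coordinates* is a map $(u,v)\mapsto(Su,S^{-T}v)$. It preserves $Q$ and turns a GLCP over $K$ into an equivalent one over $SK$. We call $K$ *simplicial* if, in suitable coordinates, $K=R^s_+\times K_1$ with $K_1$ a subspace. Every cone with at most three facets is simplicial. For standard facts on faces, see [12].

## II. EQUIVALENT REFORMULATIONS OF THE COMPLETION PROBLEM

In this section we make the question precise and collect the tools needed later.

**Definition 2.1** Given $M',N'\in R^{m\times l}$, the *augmented problem* is the GLCP over $K$ in the unknowns $(x,y)$ with the maps

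$$Mx+M'y+p,\qquad Nx+N'y+q. \tag{2.1}$$

It is a *completion* if it is solvable for all $(p,q)$ in some nonempty open set. It is *faithful* if, for all $p,q$ with $X^*\ne\emptyset$, each of its solutions has $x\in X^*$. It is *exact* if these solutions also have $y=0$.

**Remark 2.1** The variational inequality of [1] has the map $M^T(Nx+q)$ and the feasible set $\{x\mid Mx+p\in K\}$. Its multiplier form is (2.1) with $M'=0$ and with the columns of $N'$ spanning $\ker M^T$. It need not be faithful. Take $K=R^2_+$, $Mx+p=(x,x)$ and $Nx+q=(x-1,1-x)$. This is a monotone uniqueness pair with $X^*=\{1\}$, yet every $x\ge0$ solves the variational inequality. Thus [1, Theorem 2.2] needs a further hypothesis, such as surjectivity of $M$.

Define

$$G=\{(u,v)\in K\times K^0\mid u^Tv=0\},\quad D=G-G,\quad E_F=\operatorname{span}F\times F^\perp .$$

The set $G$ is the union of the cones $F\times F^\triangle$. Hence $D$ is a closed symmetric cone that contains every $E_F$. For the orthant, $D=\{(u,v)\mid u_iv_i\le0\ \forall i\}$.

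For faces $H\subset H'$, put

$$X=\operatorname{span}H'\cap H^\perp,\qquad Z=\operatorname{span}H\times H'^\perp. \tag{2.2}$$

The orthogonal projection $C$ of $H'$ onto $X$ is called a *section* of $K$. It is pointed and spans $X$. The objects $G_C$, $D_C$ and $E_{C'}$, for a face $C'$ of $C$, are formed inside $X\times X$. The faces $F$ between $H$ and $H'$ correspond to the faces $C'$ of $C$, and $E_F=Z\oplus E_{C'}$.

**Lemma 2.1** (i) $Q\le0$ on $D$, and $\{z\in D\mid Q(z)=0\}=\bigcup_FE_F$.

(ii) Suppose that $z\in E_F$ for exactly one face $F$. Then every $z'\in D$ that is close enough to $z$ and satisfies $[z,z']=0$ lies in $E_F$.

(iii) $Z+D_C\subset D$ for every section $C$.

**Proof** The set $D$ is a finite union of closed cones $(F_1\times F_1^\triangle)-(F_2\times F_2^\triangle)$. If $z=(a-b,a^*-b^*)$ and $z'=(c-e,c^*-e^*)$ are so represented in the same cone, then

$$[z,z']=-(a+b)^T(c^*+e^*)-(c+e)^T(a^*+b^*), \tag{2.3}$$

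and both terms are nonpositive. Taking $z'=z$ gives $Q(z)\le0$.

Suppose $Q(z)=0$. Let $F'$ be the smallest face containing $a+b$, and let $F''=K\cap(a^*+b^*)^\perp$. Then $F'\subset F''$ and $z\in E_{F'}\cap E_{F''}$. This proves (i).

In (ii), a point $z'\in D$ near $z$ shares one of the above cones with $z$, and the hypothesis gives $F'=F''=F$. Both terms of (2.3) vanish, so $c,e\in F$ and $c^*,e^*\in F^\perp$.

For (iii), choose $\zeta=(h,h^*)$ with $h\in\operatorname{ri}H$ and $h^*\in\operatorname{ri}H'^\triangle$. The vector $h^*$ is positive on every generator of $K$ outside $H'$. Hence each $z\in Z+G_C$ satisfies $z+t\zeta\in G$ for all large $t$. Taking differences gives (iii). ∎

Let $L=\{(Mx,Nx)\mid x\in R^n\}$.

**Lemma 2.2** $(M,N)$ is a uniqueness pair if and only if $\dim L=n$ and $L\cap D=\{0\}$. For such a pair, the following statements hold.

(i) Problem (2.1) is faithful if and only if $(Mx+M'y,Nx+N'y)\in D$ implies $x=0$.

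(ii) If (2.1) is a completion and $\tilde L$ is the subspace of the augmented pair, then $E_F+\tilde L=R^{2m}$ for some face $F$.

(iii) An exact completion exists if and only if $L$ lies in an $m$-dimensional subspace $\tilde L$ with $\tilde L\cap D=\{0\}$. Such a completion is square and has exactly one solution for all $p,q$.

**Proof** The difference of two solutions is mapped into $D$. Conversely, if $(Mx,Nx)=z-z'$ with $z,z'\in G$, then both $0$ and $x$ solve (1.1) with $(p,q)=z'$. This proves the first assertion. The same argument, applied to (2.1), proves (i). It also shows that (2.1) is exact precisely when the augmented pair is a uniqueness pair.

The data for which (2.1) is solvable form the set $G-\tilde L\subset\bigcup_F(E_F+\tilde L)$, which gives (ii). Since $\dim E_F=m$, an exact completion has $n+l=\dim\tilde L=m$.

Conversely, let $\tilde L$ be as in (iii), and let $P_K$ be the metric projection onto $K$. The map $\xi\mapsto(P_K\xi,P_K\xi-\xi)$ parametrizes $G$. The induced map $R^m\to R^{2m}/\tilde L$ is continuous, injective and positively homogeneous. By invariance of domain, it is onto. ∎

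**Remark 2.2** Every monotone uniqueness pair has an exact completion. Take $M'=N'=Y$, where the columns of $Y$ are a basis of $\ker(M+N)^T$. Then $Q(Mx+Yy,Nx+Yy)\ge\|Yy\|^2$, and Lemma 2.1(i) applies. This is the classical extension idea of [8, 9].

Now let $n=\dim L=m-1$. For $w=(a,b)\in R^{2m}$, define the linear forms

$$\Delta_F(w)=\det\begin{pmatrix}\Pi_F&M&a\\ \Pi_F-I&N&b\end{pmatrix}=\det\big(\Pi_F(N,b)+(I-\Pi_F)(M,a)\big). \tag{2.4}$$

These are the orientation determinants of [5]. The first $m$ columns of the larger matrix form a basis of $E_F$.

Let $F$ be a facet of the face $F'$, with unit inner normal $\nu\in\operatorname{span}F'$. The $m\times m$ matrices in (2.4) for $F$ and $F'$ differ only in their row along $\nu$. Expansion in the last column gives

$$\begin{aligned}\Delta_{F'}(w)&=(b^T\nu)\,\Delta_F((\nu,0))&&\text{if }w\in E_F,\\ \Delta_F(w)&=(a^T\nu)\,\Delta_{F'}((0,\nu))&&\text{if }w\in E_{F'}.\end{aligned} \tag{2.5}$$

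**Lemma 2.3** Let $n=\dim L=m-1$, and let $w=(a,b)\notin L$ satisfy $(L+Rw)\cap D\subset Rw$. Then one of the vectors $w'=(\pm a,\pm b)$ has $\Delta_F(w')\ge0$ for all faces $F$, with equality only if $w\in E_F$.

**Proof** If $\Delta_F(w)=0$, then $E_F$ contains a nonzero vector of $L+Rw$, so $w\in E_F$.

Let $F$ be a facet of $F'$, and suppose that $\Delta_F(w)\Delta_{F'}(w)\le0$. Then (2.4) vanishes when $\Pi_F$ is replaced by $\Pi_F+t\nu\nu^T$ for some $t\in[0,1]$. This yields a nonzero $(u,v)\in L+Rw$ with

$$u\in\operatorname{span}F',\quad v\in F^\perp,\quad (u^T\nu)(v^T\nu)\le0.$$

It lies in $D$ by Lemma 2.1(iii). Hence $a\in\operatorname{span}F'$ and $b\in F^\perp$.

Let $\mathcal A=\{F\mid b\notin F^\perp\}$ and $\mathcal B=\{F\mid a\notin\operatorname{span}F\}$. Following chains of faces up to $K$, we see that $\Delta_F(w)$ has one strict sign on $\mathcal A$. Following chains down to $\operatorname{lin}K$, we see the same on $\mathcal B$. All other faces have $w\in E_F$.

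If the two signs agree, or one family is empty, take $w'=\pm w$. Otherwise the families are disjoint. Then $(a,0)\in E_F$ on $\mathcal A$ and $(0,b)\in E_F$ on $\mathcal B$, so one of $\pm(-a,b)$ works. ∎

## III. EXISTENCE AND NONEXISTENCE OF EXACT COMPLETIONS

In this section we first construct exact completions and then show the limits of the construction.

**Lemma 3.1** Call a subspace of $R^s\times R^s$ *good* if each of its nonzero vectors $(u,v)$ has $u_iv_i>0$ for some $i$. Every good subspace $L$ with $\dim L\le2$ lies in a good subspace of dimension $s$.

**Proof** It suffices to find an index set $J$ such that $L$ projects injectively into a good $|J|$-dimensional subspace $\tilde L_J$ of $R^J\times R^J$. Indeed, add to $L$ a complement of its image in $\tilde L_J$, padded with zeros, and all vectors $(y,y)$ with $y_J=0$. The result is good and has dimension $s$.

If $\dim L\le1$, a set with $\dim L$ elements serves. So let $L=\{(Mx,Nx)\mid x\in R^2\}$, and let $M_i,N_i$ denote the rows. The nonempty sets $U_i=\{x\mid(M_ix)(N_ix)>0\}$ are proper open arcs that cover the projective line.

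Divide the projective line into the least possible number $k\ge2$ of closed arcs, each contained in some $U_i$. No $U_i$ contains two of them, since these could be merged with the arcs between them. After renumbering, there are angles $\theta_1<\dots<\theta_{k+1}=\theta_1+\pi$ with $[\theta_i,\theta_{i+1}]\subset U_i$. Changing the signs of both $M_i$ and $N_i$ if needed, we may assume that both are positive at $(\cos\theta,\sin\theta)$ for $\theta$ in this interval.

Put $\ell_i(x)=x_2\cos\theta_i-x_1\sin\theta_i$, so that $\ell_{k+1}=-\ell_1$. Each of $M_i,N_i$ has the form $\alpha_i\ell_i-\beta_i\ell_{i+1}$ with positive coefficients. With $J=\{1,\dots,k\}$ and $\ell=(\ell_1,\dots,\ell_k)^T$, this gives $M_J=A\ell$ and $N_J=B\ell$ for two $k\times k$ matrices with the same cyclic sign pattern. Every matrix with this pattern has determinant $\prod\alpha_i+\prod\beta_i>0$.

If $(A\xi)_i(B\xi)_i\le0$ for all $i$, then a row-wise convex combination of $A$ and $B$ annihilates $\xi$, so $\xi=0$. Thus $\tilde L_J=\{(A\xi,B\xi)\mid\xi\in R^k\}$ has the required properties. ∎

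**Theorem 3.1** Let $K$ be simplicial with $s$ facets. If $n\le2$ or $s\le3$, then every uniqueness pair has an exact completion.

**Proof** Write $K=R^s_+\times K_1$. Then $D=D_s\times Z_1$, where $D_s$ belongs to $R^s_+$ and $Z_1=K_1\times K_1^\perp$ has dimension $m-s$.

The subspace $L_1=L\cap(R^{2s}\times Z_1)$ projects injectively onto a good subspace of $R^{2s}$. Its dimension is at most $\min\{n,s\}$, so it is at most $2$ or equal to $s$. By Lemma 3.1, we can enlarge $L_1$ to an $s$-dimensional subspace $L_2\subset R^{2s}\times Z_1$ with $L_2\cap D=\{0\}$.

Choose a complement $L_3$ of $R^{2s}\times Z_1$ in $R^{2m}$ that contains a complement of $L_1$ in $L$. Then $\tilde L=L_2+L_3$ satisfies Lemma 2.2(iii). ∎

The counterexamples will be built on a small section of $K$ and then lifted.

**Lemma 3.2** Let $K$ have at least four facets. Put $d=4$ if $K$ is simplicial and $d=3$ otherwise. In suitable coordinates, $K$ has a $d$-dimensional section $C$ for which there are faces $C_1,\dots,C_d$, vectors $\bar z_1,\dots,\bar z_d\in X\times X$, and $d\times(d-1)$ matrices $M_\varepsilon,N_\varepsilon$, affine in $\varepsilon$, with the following properties. Here $\bar L_\varepsilon=\{(M_\varepsilon x,N_\varepsilon x)\}$ and $\bar V=\bar L_0$.

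(a) $\dim\bar V=d-1$ and $Q=0$ on $\bar V$. The $\bar z_j$ are pairwise nonparallel, span $\bar V$, and sum to zero.

(b) $\bar V\cap E_{C_j}=R\bar z_j$, and $\bar V\cap E_{C'}=\{0\}$ for every other face $C'$. Also $\bigcap_jE_{C_j}=\{0\}$.

(c) The forms (2.4) of $(M_\varepsilon,N_\varepsilon)$ satisfy $\Delta_{C_j}(w)=\varepsilon\lambda_j[\bar z_j,w]$ with constants $\lambda_j>0$.

(d) For each face $F$ of $K$, the subspace $\bar V_F=\bar V\cap(E_F+Z)$ has dimension at most one.

**Proof** For (d), let $U$ be the projection of $\operatorname{span}F\cap\operatorname{span}H'$ onto $X$. Directly from (2.2),

$$\bar V_F\subset U\times(U^\perp\cap X). \tag{3.1}$$

*Case 1: $K$ is not simplicial.* Choose a nonsimplicial section $C$ of least dimension. It is the cone over a polytope whose facets and vertex figures are simplices. A polytope that is both simple and simplicial is a simplex or a polygon [12]. So $C$ is three-dimensional and has at least four extreme rays.

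Choose a facet $C_3$ and two extreme rays $C_1,C_2$ outside it. As a basis of $X$, take generators of $C_1,C_2$ at equal height above $C_3$, and a vector of $\operatorname{span}C_3$ that lies neither in $\operatorname{span}(C_1\cup C_2)$ nor in the span of another facet. Change coordinates on $X$, keeping $X^\perp$ fixed, to make this the standard basis. Then $C_3$ has normal $(1,1,0)$, and no other facet normal has third coordinate zero. Define

$$M_\varepsilon x=(x_1,\ x_2,\ \varepsilon(x_2-x_1)),\qquad N_\varepsilon x=(-x_2,\ x_1,\ \varepsilon(x_1-x_2)).$$

Let $\bar z_j=(M_0x^j,N_0x^j)$ for $x^j=(1,0),(0,-1),(-1,1)$. Then (a) holds.

A nonzero $(u,v)\in\bar V$ has $u\ne0$, $v\ne0$ and $u_3=v_3=0$. It can therefore lie in $E_{C'}$ only if $C'$ is a ray in the plane $u_3=0$, or a facet whose normal has third coordinate zero. These faces are $C_1,C_2,C_3$, and (b) follows.

For $w=(a,b)$, the three determinants are

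$$\varepsilon(b_1+a_2),\qquad\varepsilon(a_1-b_2),\qquad-\varepsilon(a_1+a_2+b_1-b_2).$$

This is (c) with $\lambda_j=1$. Finally, if $\bar V_F=\bar V$, then (3.1) would give two orthogonal planes in $R^3$. This proves (d).

*Case 2: $K$ is simplicial.* Take $H=\operatorname{lin}K$ and a section $C=R^4_+$. Define

$$\begin{aligned}M_\varepsilon x&=(x_2-x_3+\varepsilon x_1,\ \ x_2-x_3-\varepsilon x_1,\ \ x_3-x_1,\ \ x_1-x_2),\\ N_\varepsilon x&=(x_2+x_3-\varepsilon x_1,\ \ x_2+x_3+\varepsilon x_1,\ \ 2x_3+2x_1,\ \ 2x_1+2x_2).\end{aligned}$$

At $\varepsilon=0$, the four coordinate products sum to zero, and they all vanish exactly when $|x_1|=|x_2|=|x_3|$. Let $\bar z_j=(M_0x^j,N_0x^j)$ with $x^j$ as below, where faces are named by their supports.

| $x^j$ | $C_j$ | $\Delta_{C_j}((a,b))$ | $\lambda_j$ |
|---|---|---|---|
| $(1,1,1)$ | $\emptyset$ | $\varepsilon(a_1+a_2+2a_3+2a_4)$ | $1/2$ |
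| $(1,-1,-1)$ | $\{3,4\}$ | $-4\varepsilon(a_1+a_2+b_3-b_4)$ | $2$ |
| $(-1,1,-1)$ | $\{1,2,4\}$ | $2\varepsilon(b_1+b_2-2a_3-b_4)$ | $1$ |
| $(-1,-1,1)$ | $\{1,2,3\}$ | $-2\varepsilon(b_1+b_2-b_3+2a_4)$ | $1$ |

In each $\bar z_j=(u,v)$, exactly one of $u_i,v_i$ is nonzero for every $i$. This gives (a)–(c). Since $K$ is simplicial, $U$ is the span of a face of $C$, so (d) follows from (3.1) and (b). ∎

**Theorem 3.2** Let $K$ and $d$ be as in Lemma 3.2, and let $d-1\le n\le m-1$. Then there are $m\times n$ uniqueness pairs, arbitrarily close to a monotone pair with $\dim L=n$, that have no exact completion.

**Proof** *Step 1: the lift.* Choose $\zeta=(h,h^*)\in Z$ with $h\in\operatorname{ri}H$ and $h^*\in\operatorname{ri}H'^\triangle$. Then $\zeta\in E_F$ exactly when $H\subset F\subset H'$.

By (d), there is $\gamma_0\in X\times X$ such that $[\gamma_0,\cdot]$ is injective on every $\bar V_F$. For $\tau>0$, put $\gamma=\tau\gamma_0$ and consider the classical Eichler transformation

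$$\Theta z=z+[\gamma,z]\zeta-[\zeta,z]\big(\gamma+Q(\gamma)\zeta\big).$$

Since $Q(\zeta)=[\zeta,\gamma]=0$, it preserves $Q$ and is unipotent. On $Z+(X\times X)$ it equals $z+[\gamma,z]\zeta$. Hence it maps $Z+\Sigma$ onto itself for every $\Sigma\subset X\times X$.

Let $F_j$ be the face of $K$ corresponding to $C_j$, and put

$$V=\Theta\bar V,\qquad z_j=\Theta\bar z_j=\bar z_j+\tau c_j\zeta,\qquad c_j=[\gamma_0,\bar z_j]. \tag{3.2}$$

The numbers $c_j$ are nonzero and sum to zero.

If $\zeta\notin E_F$, then a nonzero vector of $V\cap E_F$ comes from the line $\bar V_F$, and this can happen for at most one $\tau$. The other faces are covered by (b). So we may fix a large $\tau$ for which

$$V\cap E_{F_j}=Rz_j,\qquad V\cap E_F=\{0\}\ \text{ for all other faces }F. \tag{3.3}$$

Choose a subspace $Y\subset X^\perp$ of dimension $n-d+1$, and define

$$L_\varepsilon=\Theta\big(\bar L_\varepsilon+\{(y,y)\mid y\in Y\}\big).$$

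For small $\varepsilon$ this space has dimension $n$, and it has a basis that tends to a basis of $L_0$. On $L_0$ we have $Q=\|y\|^2$, so the limiting pair is monotone.

For $\varepsilon>0$, property (c) gives $[\bar V,\bar L_\varepsilon]=0$ and $\bar L_\varepsilon\cap E_{C_j}=\{0\}$. Therefore

$$[V,L_\varepsilon]=0,\qquad L_\varepsilon\cap E_{F_j}=\{0\}. \tag{3.4}$$

*Step 2: uniqueness.* Suppose that unit vectors $z^\varepsilon\in L_\varepsilon\cap D$ exist along a sequence $\varepsilon\downarrow0$. A subsequence converges to some $z\in L_0\cap D$. By Lemma 2.1(i), $Q(z)=0$, so $z\in V$ and $z$ lies in some $E_F$. By (3.3), this face is unique and is one of the $F_j$.

Since $[z,z^\varepsilon]=0$, Lemma 2.1(ii) gives $z^\varepsilon\in E_{F_j}$ far along the subsequence. This contradicts (3.4). Hence $L_\varepsilon$ defines a uniqueness pair for all small $\varepsilon>0$.

*Step 3: no exact completion.* Suppose that $\tilde L\supset L_\varepsilon$ is as in Lemma 2.2(iii). By Lemma 2.1(iii), $\Theta^{-1}\tilde L$ meets $Z+D_C$ only at $0$. It meets the $(m+d)$-dimensional space $Z+(X\times X)$ in dimension at least $d$.

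Projecting this intersection along $Z$ gives a subspace of $X\times X$ that has dimension at least $d$, contains $\bar L_\varepsilon$, and meets $D_C$ only at $0$. Lemma 2.3, applied to $C$, then gives $w'$ with $\Delta_{C_j}(w')>0$ for all $j$. By (c), this contradicts $\sum_j\bar z_j=0$. ∎

Reformulations with multipliers, such as that of Remark 2.1, only aim to be faithful. The next theorem excludes these too.

**Theorem 3.3** Let $K$ have at least four facets and let $n=m-1$. Then the pairs of Theorem 3.2 can be chosen to have no faithful completion, with any number of artificial unknowns.

**Proof** Keep the preceding notation, and write $z_j=(u_j,v_j)$. We first impose one more condition on $\tau$.

If $F_j$ is a facet of a face $F'\not\subset H'$, with inner normal $\nu$, then $\nu^Th^*>0$. If $F'\not\supset H$ is a facet of $F_j$, with inner normal $\nu$, then $\nu^Th>0$. By (3.2), we can take $\tau$ so large that

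$$v_j^T\nu\ \text{ in the first case, and }\ u_j^T\nu\ \text{ in the second, has the sign of }c_j. \tag{3.5}$$

Then fix a small $\varepsilon>0$ as in Step 2.

The map $\Theta$ has determinant one on $R^{2m}$ and on $E_{F_j}$. So in the larger determinant of (2.4) for $F_j$, we may apply $\Theta^{-1}$ to the last $m$ columns. In the smaller determinant, the vectors $(y,y)$ then contribute a basis of $X^\perp$, independently of $j$. After rescaling one basis vector of $L_\varepsilon$, property (c) gives

$$\Delta_{F_j}(w)=\varepsilon\lambda_j[\bar z_j,\Theta^{-1}w]=\varepsilon\lambda_j[z_j,w]. \tag{3.6}$$

Suppose that a faithful completion exists. By Lemma 2.2(ii), some $w=(M'y,N'y)$ lies outside $E_F+L_\varepsilon$ for some face $F$. By Lemma 2.2(i), $(L_\varepsilon+Rw)\cap D\subset Rw$.

Let $w'=(a,b)$ be given by Lemma 2.3. Since $\sum_jz_j=0$, (3.6) forces $\Delta_{F_j}(w')=0$ for all $j$. Thus $w'\in\bigcap_jE_{F_j}=Z$. As $w'\notin E_F$, either $b\notin K^\perp$ or $a\notin\operatorname{lin}K$.

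Suppose $b\notin K^\perp$. The faces having $H'$ as a facet together span $\operatorname{span}K$, so $b$ is not orthogonal to one of them, say $H''$. Then $b$ has one strict sign on $H''\setminus H'$. For each $j$, choose a face $F_j'\subset H''$ that has $F_j$ as a facet and is not contained in $H'$. Let $\nu_j$ be the inner normal. All the numbers $b^T\nu_j$ have the same strict sign, while (2.5) and (3.6) give

$$0\le\Delta_{F_j'}(w')=\varepsilon\lambda_j(b^T\nu_j)(v_j^T\nu_j).$$

Suppose instead $a\notin\operatorname{lin}K$. Choose a facet $H^-$ of $H$ with $a\notin\operatorname{span}H^-$. For each $j$, choose a facet $F_j'$ of $F_j$ that contains $H^-$ but not $H$. Its inner normal $\nu_j$ vanishes on $H^-$ and is positive at $h$. So all the numbers $a^T\nu_j$ have the same strict sign, while

$$0\le\Delta_{F_j'}(w')=\varepsilon\lambda_j(a^T\nu_j)(u_j^T\nu_j).$$

In both cases, (3.5) shows that all $c_j$ have the same sign. This contradicts $\sum_jc_j=0$. ∎

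Theorems 3.1–3.3 combine into the following classification.

**Corollary 3.1** Let $K\subset R^m$ be a polyhedral cone.

(i) For $2\le n<m$, every $m\times n$ uniqueness pair has an exact completion if and only if $K$ is simplicial and either $n=2$ or $K$ has at most three facets.

(ii) Every uniqueness pair, with any number of columns, has a faithful completion if and only if $K$ has at most three facets. In that case the completion can be taken exact.

We turn to a single unknown. If $K$ is pointed, then $\{0\}\times R^m\subset D$. The subspace in Lemma 2.2(iii) is then the graph of a matrix $P$ with $PM=N$.

**Theorem 3.4** Let $K\subset R^3$ be the hexagonal cone generated by

$$\begin{aligned}r_1&=(-3,0,1),&t_1&=(-1,4,1),&t_2&=(2,7,1),\\ r_2&=(3,0,1),&b_2&=(1,-4,1),&b_1&=(-2,-7,1).\end{aligned}$$

Let $M$ and $N$ be the single columns $u=(0,1,0)$ and $v_\delta=(-\delta,-1,0)$. They form a uniqueness pair for every $\delta>0$. For all sufficiently small $\delta>0$, this pair has no exact completion.

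**Proof** Scale the inner facet normals to have third coordinate $1$. The table lists their first coordinates, together with the range of the first coordinate along the corresponding edge of the hexagon.

| Upper edge | Range | First coordinate of normal | Lower edge | Range | First coordinate of normal |
|---|---|---|---|---|---|
| $r_1t_1$ | $[-3,-1]$ | $1/3$ | $r_1b_1$ | $[-3,-2]$ | $1/3$ |
| $t_1t_2$ | $[-1,2]$ | $1/5$ | $b_1b_2$ | $[-2,1]$ | $-1/5$ |
| $t_2r_2$ | $[2,3]$ | $-1/3$ | $b_2r_2$ | $[1,3]$ | $-1/3$ |

Whenever an upper range meets a lower range, the upper normal has first coordinate at least that of the lower normal.

Suppose $(u,v_\delta)=(a,a^*)-(c,c^*)$ with both terms in $G$. Since $a-c=u$, the point $a$ lies on no lower facet and $c$ lies on no upper facet. So $a^*$ is a nonnegative combination of the upper normals active at $a$, and $c^*$ of the lower normals active at $c$.

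The two total weights agree, because $v_\delta$ has third coordinate zero. The active ranges meet, because $a$ and $c$ have the same first and third coordinates. Hence $a^*-c^*$ has nonnegative first coordinate, which contradicts $\delta>0$. This proves uniqueness.

For the second assertion, observe that

$$18u=t_1-2b_1+r_1=2t_2-b_2-r_2,\qquad v_0^Tt_i<0<v_0^Tb_i.$$

The section with $H=R_+r_i$ and $H'=K$ is a quadrant generated by the images of $t_i$ and $b_i$. By Lemma 2.1(iii), there is $\rho\in(0,1)$ such that, for $i=1,2$,

$$\|u'-u\|\le\rho,\quad\|v'-v_0\|\le2\rho,\quad r_i^Tv'=0\quad\Longrightarrow\quad(u',v')\in D. \tag{3.7}$$

Suppose that, along a sequence $\delta\downarrow0$, there are matrices $P_\delta$ with $P_\delta u=v_\delta$ whose graphs meet $D$ only at $0$. Their operator norms are at least $1$. For $\delta\le\rho$, (3.7) shows that $r_i^T(v_\delta+P_\delta\xi)\ne0$ whenever $\|\xi\|\le\rho/\|P_\delta\|$. Since $|r_i^Tv_\delta|=3\delta$, it follows that

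$$\|P_\delta^Tr_i\|\le3\delta\|P_\delta\|/\rho.$$

A limit point $P_0$ of $P_\delta/\|P_\delta\|$ thus satisfies $P_0^Tr_1=P_0^Tr_2=0$. Hence $P_0=v_0g^T$ for some $g\ne0$. From $P_\delta u=v_\delta$ we also get $g^Tu\ge0$.

Each of the six generators $e$ satisfies $e^TP_\delta e>0$. Otherwise $(e,P_\delta e)\in D$, by Lemma 2.1(iii) with $H=\{0\}$ and $H'=R_+e$. In the limit, this gives $g^Tt_i\le0\le g^Tb_i$. But

$$30u=2t_1+t_2-b_1-2b_2.$$

So $g^Tu\ge0$ forces $g$ to vanish on $t_1,t_2,b_1,b_2$. These vectors span $R^3$, which contradicts $g\ne0$. ∎

## IV. CONCLUSION

For every polyhedral cone and every $2\le n<m$, we have decided whether uniqueness of solutions guarantees an exact square completion. A guarantee for all $n$ holds precisely on cones with at most three facets. On every other cone it fails arbitrarily near a monotone problem, even if the values of the artificial unknowns are ignored.

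Two questions are not settled here. For $n=1$, we have a positive answer on simplicial cones and a counterexample on a hexagonal cone, but no classification. Also, our negative results concern matrices $M',N'$ chosen independently of $p,q$, as in [1]. They do not cover completions designed for a single instance.

## REFERENCES

[1] J. Liu, L. Tang and Q. Ren, "A sub linearly convergent algorithm for generalized linear complementarity problem over a polyhedral cone," Int. J. Eng. Sci. Innov. Technol., vol. 6, no. 4, July 2017.

[2] R. Andreani, A. Friedlander and S.A. Santos, "On the resolution of the generalized nonlinear complementarity problem," SIAM J. Optim., vol. 12, no. 2, pp. 303-321, 2001.

[3] H.C. Sun, Y.J. Wang and L.Q. Qi, "Global error bound for the generalized linear complementarity problem over a polyhedral cone," J. Optim. Theory Appl., vol. 142, pp. 417-429, 2009.

[4] H. Samelson, R.M. Thrall and O. Wesler, "A partition theorem for Euclidean n-space," Proc. Amer. Math. Soc., vol. 9, pp. 805-807, 1958.

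[5] S.M. Robinson, "Normal maps induced by linear transformations," Math. Oper. Res., vol. 17, no. 3, pp. 691-714, 1992.

[6] O. Güler, "Generalized linear complementarity problems," Math. Oper. Res., vol. 20, no. 2, pp. 441-448, 1995.

[7] M. Anitescu, G. Lesaja and F.A. Potra, "Equivalence between different formulations of the linear complementarity problem," Optim. Methods Softw., vol. 7, pp. 265-290, 1997.

[8] R.S. Phillips, "Dissipative operators and hyperbolic systems of partial differential equations," Trans. Amer. Math. Soc., vol. 90, pp. 193-254, 1959.

[9] G.J. Minty, "Monotone (nonlinear) operators in Hilbert space," Duke Math. J., vol. 29, pp. 341-346, 1962.

[10] C.R. Johnson and R.L. Smith, "Linear interpolation problems for matrix classes and a transformational characterization of M-matrices," Linear Algebra Appl., vol. 330, pp. 43-48, 2001.

[11] A. Pinkus, "Interpolation by matrices," Electron. J. Linear Algebra, vol. 11, pp. 281-291, 2004.

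[12] A. Brøndsted, An Introduction to Convex Polytopes, Springer, New York, 1983.
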